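# Online Worker Scheduling in a Large Crowd with Unknown Quality and Plentiful Tasks: The Exact Regret Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsourcing platform often has many workers and sees each of them only a few times. We ask how closely it can match a scheduler that is told which quality distributions occur in the crowd, but not which worker has which. There are $m$ workers and $T$ slots. Each worker has a short-term resource cap and a long-term budget that allows at most $n$ jobs, and the platform has its own budget. We assume that tasks are plentiful, that workers share the same constraints, and that quality is rated on a fixed finite scale.

We identify an explicit rate $R(m,n,T)$. One policy has regret at most $R$ on every crowd, up to a factor polynomial in $T$, $\ln m$ and the cap. For even $n$, there is an instance on which every policy has worst-case regret at least $R/T^{O(1)}$. Hence, for a fixed cap, even $n$ with $\ln m\ll n\le m^{o(1)}$, and $T/n\to 1+k+\gamma$ with $k$ an integer and $0\le\gamma<1$, the minimax regret is $m^{\nu+o(1)}$, where

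$$\nu=\frac{1}{2-2^{-k}+2^{-k-1}\gamma}.$$

For fixed even $n$ and fixed $T$, the term in $\gamma$ disappears, and sublinear regret can be guaranteed if and only if $T\ge 2n$.

**Key Words and Phrases:** Mobile crowdsourcing, unknown worker quality, long-term and short-term constraints, compound decisions, batched bandits

## 1 Introduction

A Mobile CrowdSourcing (MCS) platform must decide whom to recruit before it knows how well anyone works. Wang et al. [1] formulated this problem with a short-term cap on what a worker supplies in one slot, a long-term budget for each worker, and a long-term budget for the platform. They combine Lyapunov optimization with an Upper Confidence Bound (UCB) index, and they analyze a fixed set of workers over a growing horizon.

In a large crowd the opposite regime matters. Each worker does few jobs, so the cost of learning is typically a constant fraction of the total utility. The question is then whether the platform can pay the *smallest possible* learning cost for the crowd it actually has. We therefore compare with the best scheduler that is tuned to this crowd but ignores worker identities. This is the benchmark of compound decision theory [8, 9].

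When the distribution of quality in the crowd is known, related allocation problems can be solved to within $O(\sqrt m)$ [4, 5]. When it is unknown, three difficulties arise. First, the value of a hire depends on how the worker's whole career would unfold. The short-term cap reveals a career at one rating per slot, however many workers are hired. Second, the platform's own dismissals censor its data. Third, a policy may hire continuously and learn from unfinished careers, and a lower bound must cover all such policies.

We resolve these difficulties when tasks are plentiful, ratings are finite, and workers share the same constraints. The governing parameter is $\kappa=T/n$, the number of full careers that fit into the horizon. When every job fills a worker's slot, $\kappa$ is the ratio of the short-term cap to the long-term average budget. Our contributions are as follows.

- We give a policy, based on linear programming, that never violates a constraint and has regret at most $R(m,n,T)$ on every crowd, up to a factor polynomial in $T$, $\ln m$ and the cap (Theorem 5.4).
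- For every even $n$, we give an instance of the profit model of [1] on which no adaptive policy does better, up to a factor polynomial in $T$ (Theorem 5.7).
- We obtain the exact minimax exponent of $m$ for fixed even $n$, and for even $n$ with $\ln m\ll n\le m^{o(1)}$ (Corollary 5.8). In the second regime, $\kappa$ acts as a *fractional number of batches*. Any $\kappa>1$ gives a polynomial saving over linear regret, even when there is no time to watch one career end before the main hiring.

Section 2 reviews related work, and Section 3 states the problem. Section 4 presents the policy, and Section 5 proves both bounds. Section 6 tabulates the exponents, and Section 7 concludes.

## 2 Related Works

### 2.1 Worker Scheduling with Unknown Quality

Bandit methods for recruitment [1, 2] and for budgeted allocation [3] learn each unknown option separately, and their guarantees concern long horizons. Work on many short-lived arms or workers usually assumes a known prior [4–6]. Zhang and Frazier [5] show that, in that setting, UCB and Thompson sampling can lose an amount linear in the number of arms. Meta-learning methods learn a prior from problems solved one after another [7], whereas our workers must be handled in parallel.

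Compound decision theory [8–11] mainly treats one-shot decisions. Rozhoň [12] uses a benchmark that knows the multiset of inputs, for scheduling with testing.

### 2.2 Batched Learning and Extrapolation

With $M$ batches, two-armed bandits have minimax exponent $1/(2-2^{1-M})$ [13], even when the batch sizes are adaptive [14]. We take the growth rule for our cohorts from [13], and the idea of splitting on the first oversized batch from [14]. Our elimination step follows the policy elimination idea of [15]. Staggering across related bandits is also studied in [16], for a shortlisting objective.

Binomial mixtures are estimated through their moments in [17], and limits on identifying them are studied in [18]. Power laws for extrapolation appear in species estimation and population recovery [19, 20]. The spectral formula in Lemma 4.1 is classical [21, 22].

### 2.3 Comparison Analysis

**Table 1.** Comparison with the closest work. The models differ, so the rates are not directly interchangeable.

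| Work | Population law | Feedback | Guarantee |
|---|---|---|---|
| [1] | Not learned | Each slot | Long horizon, fixed $m$ |
| [4, 5] | Known | Each slot | $O(\sqrt m)$ gap |
| [13, 14] | Unknown arm means | End of batch | Exponent for integer $M$ |
| This article | Unknown, arbitrary | Each slot | Exponent for real $\kappa$ |

To our knowledge, the minimax rate against this benchmark was not known. The main new steps are to quantify the value of an unfinished career and to prove that no adaptive hiring schedule extracts more from it.

## 3 System Model and Problem Formulation

### 3.1 System Model

There are $m\ge3$ workers and $T$ slots. Quality takes one of $K\ge2$ known levels $q_1,\dots,q_K$, and we call its index the *rating*. Worker $i$ has an arbitrary unknown law $\theta_i$ on the ratings. In each slot in which the worker is used, an independent rating is drawn from $\theta_i$ and then observed. We call $\boldsymbol\theta=(\theta_1,\dots,\theta_m)$ the *crowd*.

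A *job* is what one worker does in one slot: a bundle of tasks with resource amounts $r_j$ that meet the tasks' minimum requirements. Jobs come from a finite menu $\mathcal A$. Job $a$ uses an integer amount $c(a)\in[1,b]$ of resource, where $b$ is the short-term cap. In [1], its utility under rating $g$ is

$$u(a,g)=\sum_j\alpha_j\ln(1+\beta_jq_gr_j)-\tau c(a). \tag{1}$$

We allow any known utilities, scaled so that $|u|\le1$.

Wang et al. assume that tasks outnumber workers. We make the stronger assumption that tasks are *plentiful*: every job is available to every worker in every slot. Section 6 explains why some such assumption is needed.

### 3.2 Constraints

The following must hold with probability one.

- **(C1)** A worker does at most one job per slot.
- **(C2)** A worker supplies at most $B$ resource units in total.
- **(C3)** The platform buys at most $mC$ units in total, where $C\ge0$.

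The *career length* is $n=\min\{T,\lfloor B/\min_ac(a)\rfloor\}$, and we assume $n\ge1$. An *instance* consists of the menu, the utilities and the budgets.

### 3.3 Problem Definition

Let $U(\pi,\boldsymbol\theta)$ be the expected total utility of a policy $\pi$. Let $V^*(\boldsymbol\theta)$ be the supremum, over all policies, of the average of $U$ over the $m!$ relabelings of $\boldsymbol\theta$. Thus $V^*$ dominates every policy that treats workers symmetrically, including policies designed for this particular crowd.

**Problem 1.** Without knowing anything about $\boldsymbol\theta$, minimize the worst-case value of
$$\mathrm{Reg}(\pi,\boldsymbol\theta)=V^*(\boldsymbol\theta)-U(\pi,\boldsymbol\theta).$$

We write $X\lesssim Y$ if $X\le(2bT\ln m)^{O(K)}\,Y$. We also set $D=K(n+1)^K$ and $L=(D+2)\ln(m+1)$.

## 4 Online Worker Scheduling Framework

### 4.1 Overview

Write $T=(k+1)n+s$ with integers $k\ge0$ and $0\le s<n$. The policy spends $s$ slots on a pilot cohort, whose unfinished careers it extrapolates. It then runs $k+1$ growing cohorts for $n$ slots each.

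To define the cohort sizes, let

$$\psi(v)=(1+v)\ln(1+v)+(1-v)\ln(1-v)=\sum_{j\ge1}\frac{v^{2j}}{j(2j-1)},\qquad 0\le v\le1.$$

Put $I(x,d)=x\,\psi(d/x)$ for $0\le d\le x$, with $I(0,0)=0$. For $\rho>0$ and real $x\in[0,n]$, define

$$\delta(x)=\max\{d\in[0,x]:I(x,d)\le\rho\},\qquad \Phi(x)=I(n,\delta(x)).$$

As Lemma 5.3 will show, $e^\rho$ workers with $s$ ratings each predict full careers to accuracy about $e^{-\Phi(s)/2}$.

The series shows that $\psi(v)/v^2$ and $\psi'(v)/v$ are increasing. Hence $xI(x,d)$ is nonincreasing in $x$, and

$$\Phi(x)\le\min\{\rho x/n,\ 2n\ln2\}. \tag{2}$$

From now on, $\rho$ is the solution of

$$(2-2^{-k})\,\rho+2^{-k-1}\,\Phi(s)=\ln m,\qquad\text{and}\qquad R=R(m,n,T)=e^\rho. \tag{3}$$

The left side is continuous and strictly increasing in $\rho$, so the solution is unique. By (2), $\sqrt m\le R\le m$.

### 4.2 Problem Transformation

A *rule* is a randomized strategy for one worker that gives at most $n$ jobs and obeys (C2). Let $Z_j$ count the ratings of each kind among the worker's first $j$ ratings. For $|z|<n$, let $y(z,r,a)$ be the probability, given $Z_{|z|}=z$, that the rule gives $a$ as job number $|z|+1$ after spending $r$ units.

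Given the counts, all orders of the ratings are equally likely. So $y$ does not depend on the worker's law. It is nonnegative, vanishes when $r+c(a)>B$, and satisfies

$$\sum_ay(0,r,a)\le\mathbb 1\{r=0\},\qquad \sum_ay(z,r,a)\le\sum_g\frac{z_g}{|z|}\sum_a y(z-e_g,r-c(a),a)\quad(z\ne0).$$

Conversely, any such $y$ is realized by the rule that, in state $(z,r)$, chooses $a$ with probability $y(z,r,a)$ divided by the right-hand side. Let $\mathcal Y$ be this polytope of *plans*, and let $\bar y(z)=\sum_{r,a}y(z,r,a)\le1$.

For a worker whose law is drawn from a distribution $G$, let $P(z,g)$ be the probability that $Z_{|z|}=z$ and the next rating is $g$. There are at most $D$ pairs $(z,g)$. The expected utility and resource use of a plan are

$$u_P(y)=\sum y(z,r,a)P(z,g)u(a,g),\qquad c_P(y)=\sum y(z,r,a)P(z,g)c(a).$$

We maximize the concave function $F_P(y)=u_P(y)-(c_P(y)-C)_+$. For any estimate $\hat P$,

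$$|F_{\hat P}(y)-F_P(y)|\le(1+b)\sum_{z,g}\bar y(z)\,|\hat P(z,g)-P(z,g)|. \tag{4}$$

### 4.3 Learning from Unfinished Careers

Give a worker's law $\theta$ a symmetric Dirichlet reference distribution whose parameters sum to $\sigma$. Let $\mathcal V_d$ be the space of polynomials in $\theta$ of degree at most $d$ that are orthogonal to all polynomials of lower degree. Define $A_xf(z)=\mathbb E[f(\theta)\mid Z_x=z]$. Its adjoint is $A_x^*h(\theta)=\mathbb E_\theta h(Z_x)$.

**Lemma 4.1** ([21, 22]). *On $\mathcal V_d$, the operator $A_x^*A_x$ is multiplication by*
$$\mu(x,d)=\prod_{j=0}^{d-1}\frac{x-j}{x+\sigma+j}.$$
*This vanishes for $d>x$. For $d\le x$ and $\sigma\in\{1,K\}$,*

$$\frac{2^{1-K}}{2x+1}\,e^{-I(x,d)}\le\mu(x,d)\le(2x+1)\,e^{-I(x,d)}. \tag{5}$$

*Proof.* By the moment formulas for the Dirichlet and multinomial laws, $A_x^*A_x$ maps a monomial of degree $d$ to $\mu(x,d)$ times itself plus lower-degree terms. It is self-adjoint, so $\mathcal V_d$ is an eigenspace.

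For $\sigma=1$, we have $\mu=\binom{2x}{x-d}/\binom{2x}{x}$. The entropy bounds for binomial coefficients place $\binom{2x}{x-d}$ between $4^xe^{-I(x,d)}/(2x+1)$ and $4^xe^{-I(x,d)}$. Passing to $\sigma=K$ multiplies $\mu$ by $\prod_{i=1}^{K-1}\frac{x+i}{x+d+i}\in[2^{1-K},1]$. ∎

Take $\sigma=K$, the uniform distribution. For a pair $(z,g)$, let $f(\theta)$ be the probability under $\theta$ of the event defining $P(z,g)$. Expand $f=\sum_{d\le n}f_d$ with $f_d\in\mathcal V_d$. The *pilot estimator* of $P(z,g)$ is the average, over the pilot workers, of

$$h(Z_s)=\sum_{d\le\delta(s)}\frac{A_sf_d(Z_s)}{\mu(s,d)}. \tag{6}$$

### 4.4 Algorithm Design

Set $N_1=Re^{\Phi(s)/2}$ and $N_{j+1}=R\sqrt{N_j}$. Equation (3) says that $N_{k+1}=m$. Set $\varepsilon_j=\Lambda R/N_j$, where $\Lambda=(2bT\ln m)^{O(K)}$ is large enough for (7) below.

**Algorithm 1: Extrapolate, then hire in cohorts**

1. Shuffle the workers. Give each of the first $\lceil R\rceil$ a cheapest job in each of slots $1,\dots,s$. Compute $\hat P_1$ by (6), and set $\mathcal Y_0=\mathcal Y$.
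2. For $j=1,\dots,k+1$, while fresh workers remain:
   - Let $\mathcal Y_j=\{y\in\mathcal Y_{j-1}:F_{\hat P_j}(y)\ge\max_{\mathcal Y_{j-1}}F_{\hat P_j}-2\varepsilon_j\}$.
   - For each $z$, find a plan in $\mathcal Y_j$ that maximizes $\bar y(z)$. Let $y_j$ be the average of these plans.
   - For the next $n$ slots, run $y_j$ independently on $\lceil N_j\rceil$ fresh workers, or on all that remain.
   - Let $\hat P_{j+1}(z,g)$ be the fraction of this cohort that received a job at counts $z$ and was then rated $g$, divided by $\bar y_j(z)$. Use $0$ if $\bar y_j(z)=0$.
3. Throughout, stop for good at the first job that would violate (C3).

Each $\mathcal Y_j$ is a polytope. For fixed $K$, the algorithm solves polynomially many linear programs of size polynomial in $T$, $b$ and $|\mathcal A|$.

## 5 Performance Analysis

Draw all ratings in advance as an $m\times n$ table. A worker's $x$th job reveals the $x$th entry of that worker's row.

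### 5.1 Regret Upper Bound

Fix a crowd. Let $G$ be the empirical distribution of $\theta_1,\dots,\theta_m$, let $P$ correspond to $G$, and put $F^*=\max_{\mathcal Y}F_P\in[0,n]$. Let $\mathbb Q$ be the law of the table after a uniform shuffle of the workers. Let $\mathbb P$ be its law when the workers' laws are drawn independently from $G$.

The first lemma is a simple comparison of these laws; see [11] for finer ones.

**Lemma 5.1.** $\mathbb Q\le(m+1)^D\,\mathbb P$.

*Proof.* Both laws are invariant under permuting the rows and permuting within rows. So both are uniform given the histogram $J=(J_z)$ of the rows' count vectors, and it suffices to compare the probabilities of a histogram.

Let $p_i(z)$ be the probability that worker $i$ has counts $z$, and let $p(z)$ be its average over $i$. Fix a histogram $J$ of positive probability. Put $w_z=J_z/(mp(z))$, with $w_z=0$ if $J_z=0$. By the AM–GM inequality,

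$$\mathbb Q(J)\prod_zw_z^{J_z}\le\prod_i\sum_zp_i(z)w_z\le\Big(\sum_zp(z)w_z\Big)^m=1.$$

The method of types [23, Theorem 11.1.4] gives $\mathbb P(J)\ge(m+1)^{-D}\prod_zw_z^{-J_z}$. ∎

In particular, an event of $\mathbb P$-probability $O(TDe^{-L})$ has $\mathbb Q$-probability $O(TD/m^2)$. Total utility lies in $[-mn,mn]$, so such an event changes expected utility by $\lesssim1$.

**Lemma 5.2.** $V^*(\boldsymbol\theta)-mF^*\lesssim\sqrt m$.

*Proof.* By the minimax theorem, some $\lambda\in[0,1]$ satisfies $F^*=\lambda C+\max_y[u_P(y)-\lambda c_P(y)]$. Under $\mathbb P$, assign to each worker's history its optimal continuation value for the rewards $u-\lambda c$. This value lies in $[0,n]$.

Fix any policy and reveal its jobs one at a time. Consider the rewards $u-\lambda c$ collected so far plus the sum of all continuation values. Since the rows are independent, this is a supermartingale. It starts at $m(F^*-\lambda C)$ and has at most $mn$ steps, each of size at most $n+b+1$.

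By (C3), total utility is at most its final value plus $\lambda mC$. Azuma's inequality therefore bounds total utility by $mF^*+(n+b+1)\sqrt{2mnL}$, except with $\mathbb P$-probability $e^{-L}$. Now apply Lemma 5.1. ∎

**Lemma 5.3.** *For each $(z,g)$, with $\mathbb P$-probability at least $1-2e^{-L}$,*
$$|\hat P_1(z,g)-P(z,g)|\lesssim e^{-\Phi(s)/2}.$$

*Proof.* The event defining $f$ depends only on the first $n$ ratings. Hence $f=A_n^*h_0$ with $0\le h_0\le1$. Then $\|f_d\|_2^2=\langle h_0,A_nf_d\rangle\le\sqrt{\mu(n,d)}\,\|f_d\|_2$, so $\|f_d\|_2\le\sqrt{\mu(n,d)}$.

Apply Markov's polynomial inequality along segments from a maximizer of $|f_d|$. It shows that $|f_d|\ge\|f_d\|_\infty/2$ on a copy of the simplex scaled by $1/(4n^2)$. Thus $\|f_d\|_\infty\le2(2n)^{K-1}\|f_d\|_2$.

By Lemma 4.1, $\mathbb E_\theta h=\sum_{d\le\delta(s)}f_d(\theta)$. So, by (5), the bias is at most

$$\sum_{d>\delta(s)}\|f_d\|_\infty\lesssim e^{-I(n,\delta(s))/2}=e^{-\Phi(s)/2}.$$

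Under the reference distribution, $Z_s$ is uniform on at most $D$ points. Also, $I(s,d)-I(n,d)$ is nondecreasing in $d$. Therefore

$$\|h\|_\infty\le\sqrt D\,\|h\|_2\lesssim\max_{d\le\delta(s)}\sqrt{\frac{\mu(n,d)}{\mu(s,d)}}\lesssim e^{(\rho-\Phi(s))/2}.$$

Hoeffding's inequality for $\lceil e^\rho\rceil$ samples completes the proof. ∎

**Theorem 5.4.** *For every instance of the model in Section 3 and every crowd, Algorithm 1 satisfies (C1)–(C3), and*
$$\mathrm{Reg}\le(2bT\ln m)^{O(K)}\,R(m,n,T).$$

*Proof.* Feasibility holds by construction. First run the algorithm without step 3, under $\mathbb P$. We claim that, except with probability $O(TDe^{-L})$, every cohort $j$ that is run satisfies

$$|F_{\hat P_j}-F_P|\le\varepsilon_j\quad\text{on }\mathcal Y_{j-1}. \tag{7}$$

For $j=1$, this follows from (4) and Lemma 5.3.

For the later cohorts, note that cohort $j$ is independent of the earlier data. Hoeffding's inequality gives $\bar y_j(z)\,|\hat P_{j+1}(z,g)-P(z,g)|\le\sqrt{L/N_j}$ for all $(z,g)$. Every $y\in\mathcal Y_j$ has $\bar y(z)\le D\bar y_j(z)$. So (4) bounds the error on $\mathcal Y_j$ by $(1+b)D^2\sqrt{L/N_j}\le\varepsilon_{j+1}$, which proves the claim.

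By induction, (7) keeps a maximizer of $F_P$ in every $\mathcal Y_j$. Hence $F_P(y_j)\ge F^*-4\varepsilon_j$.

Let $m_j\le2N_j$ be the size of cohort $j$. Except with probability $O(Te^{-L})$, each cohort's utility and resource use are within $nb\sqrt{2mL}$ of $m_ju_P(y_j)$ and $m_jc_P(y_j)$. The pilot uses at most $2nbR$ units and loses at most $2nR$.

Now restore step 3. Each job uses at least one unit and earns at most one. So stopping loses at most $1+(\text{planned use}-mC)_+$. Every worker belongs to the pilot or to a cohort, so

$$mF^*-\text{utility}\ \lesssim\ R+\sqrt m+\sum_jm_j\varepsilon_j\ \lesssim\ R.$$

Lemma 5.1 transfers this bound to the shuffled crowd, and Lemma 5.2 finishes the proof. ∎

### 5.2 Regret Lower Bound

Let $n$ be even. We construct crowds that look alike on short careers but disagree on whether hiring is profitable.

**The instance.** There are two ratings $\xi=\pm1$ and two jobs $a=\pm1$. Each job uses one unit, and $B=C=n$. With $\Gamma=10n$, the utility before division by $\Gamma$ is

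$$u(a,\xi)=\Gamma\,\mathbb 1\{\xi=1\}-1-\mathbb 1\{a\ne\xi\}.$$

After division by $\Gamma$, this has the form (1) with one task per job, quality levels $1/2$ and $1$, and $\tau=4$. Indeed, the two profits $4+u(a,\pm1)/\Gamma$ have a ratio in $(1,5/3]$, and $\ln(1+\beta)/\ln(1+\beta/2)$ takes every value in $(1,2)$. We work with the undivided utility, which changes regret by the factor $10n$.

**The priors.** Let $d\in[2,n]$ be even and $|\eta|\le1/(20T^2)$. Define $G_{d,\eta}$ as follows, with $p$ chosen in the next proof.

- With probability $1-p$, the worker is always rated $-1$.
- With probability $p$, the worker is rated $+1$ with probability $q=(1+\sin\varphi)/2$, where $\varphi$ has density $(1+\eta\cos d\varphi)/(2\pi)$ on $[0,2\pi)$.

Write $G_0$ for the case $\eta=0$, in which $q$ has the Beta$(1/2,1/2)$ law. The function $\cos d\varphi$ is a polynomial in $q$. It lies in $\mathcal V_d$ for $\sigma=1$ and has squared norm $1/2$.

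Mixing two laws with a common third law cannot increase their $\chi^2$ divergence. By Lemma 4.1, the laws of one worker's first $x$ ratings under $G_{d,\eta}$ and $G_0$ therefore satisfy

$$\mathrm{KL}\le\chi^2\le\eta^2\mu(x,d). \tag{8}$$

Let $W_h$ be the best expected utility under $G_{d,\eta}$ of a rule that gives at least one and at most $h$ jobs.

**Lemma 5.5.** *There is $p\ge1/(11n^2)$, independent of $d$ and $\eta$, such that $W_h\le\min\{0,W_n\}$ for $h<n$, and*
$$W_n=-\eta\,\zeta_d,\qquad \zeta_d\ge\frac{p}{8n^3}\,e^{-I(n,d)/2}.$$

*Proof.* Jobs do not affect ratings, so the best job is always the more likely next rating. The law of $q$ is symmetric about $1/2$. Hence the best job is $-1$ until the first rating $+1$, and afterwards it is the majority of the ratings so far.

After a rating $+1$, the next rating is $+1$ with probability at least $\frac{1-|\eta|}{1+|\eta|}\cdot\frac{3}{2n}\ge\frac{3}{4n}$. Every further job is then worth more than $1$, so the worker should be kept to the end. The only remaining choice is how many attempts to allow before the first $+1$.

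Consider attempt $j$, together with the jobs that follow if it is the first success. It contributes $-(1-p)+p\,\omega_j$, where $\omega_j$ is its expected contribution for the second kind of worker. For $j\ge2$ and any $h$,
$$\omega_j\le\Gamma n\,\mathbb E[q(1-q)]\le\Gamma n/4.$$

Write $\omega(\eta)$ for $\omega_1$ when $h=n$. Under $G_0$, $\mathbb Eq=1/2$ and $\mathbb Eq^2=3/8$, so
$$\Gamma n\ge\omega(0)\ge\tfrac38\Gamma n-2n>\Gamma n/4.$$

Choose $p=1/(1+\omega(0))$. Every attempt after the first then has negative value, and
$$W_n=p\,(\omega(\eta)-\omega(0)).$$

In particular, $|W_n|\le p|\eta|\Gamma n\le p/2$. Removing the last job loses at least $p/2$. So $W_h\le W_n-p/2\le\min\{0,W_n\}$ for $h<n$.

It remains to compute $\omega$. Put $X=2q-1=\sin\varphi$, and let $M_j(X)=\mathbb E_q\,\mathrm{sign}(\xi_1+\dots+\xi_j)$. Using $\mathbb 1\{a\ne\xi\}=(1-a\xi)/2$ and the symmetry $X\mapsto-X$,

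$$\omega(\eta)=\text{const}+\frac{\Gamma(n-1)}4\,\mathbb E[X^2]+\frac14\sum_{j=1}^{n-1}\mathbb E[XM_j(X)].$$

Here $X^2=XM_1(X)$ and $M_{2l+2}=M_{2l+1}$. Moreover, $M_{2l+1}'(X)=c_l(1-X^2)^l$ with $c_l=(2l+1)\binom{2l}{l}4^{-l}\ge1$. Expanding $\cos^{2l+1}\varphi$ and integrating gives

$$M_{2l+1}(\sin\varphi)=\sum_{i=0}^l\beta_i\sin(2i+1)\varphi,\qquad \beta_i=\frac{c_l\,4^{-l}}{2i+1}\binom{2l+1}{l-i}.$$

Set $\beta_i=0$ for $i>l$. For $d=2i$, the coefficient of $\cos d\varphi$ in $XM_{2l+1}(X)$ is

$$\tfrac12(\beta_i-\beta_{i-1})\le-\frac{\beta_{i-1}}{d+1}\le0.$$

All terms of $\omega(\eta)-\omega(0)$ thus have the same sign, and none cancels another. For $2l+1=n-1$,

$$\frac{\beta_{i-1}}{d+1}\ge\frac{2\cdot2^{-n}}{d^2-1}\binom{n}{(n-d)/2}\ge\frac{e^{-I(n,d)/2}}{n^3}.$$

This term has weight $1/4$, and $\cos^2d\varphi$ has mean $1/2$. The bound on $\zeta_d$ follows. ∎

Next we define a ceiling on how fast a policy can safely hire:

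$$\ell(t)=\rho+\Phi(t)/2\quad(0\le t<n),\qquad \ell(t+n)=\rho+\ell(t)/2.$$

By (2), $\ell$ is nondecreasing and $\ell\ge\rho$. By (3), $\ell(T-n)=\ln m$. The next lemma is the key step. It finds a single perturbation that is hidden from the workers of *every* age at once.

**Lemma 5.6.** *For every integer $t\ge0$ there are $w\ge0$ and an even $d'\in[2,n]$ such that*

$$w+I(n,d')\le2(\ell(t)-\rho)+2\ln(en), \tag{9}$$

$$e^{\ell(t-x)-w}\,\mu(x,d')\le3T\qquad\text{for all integers }1\le x\le\min\{t,n\}. \tag{10}$$

*Proof.* We first find $w\ge0$ and a real $d\in[0,n]$ with $w+I(n,d)=2(\ell(t)-\rho)$ such that

$$w+I(x,d)\ge\ell(t-x)\quad\text{whenever }1\le x\le\min\{t,n\}\text{ and either }x>d\text{ or }x=n. \tag{11}$$

*Case $t<n$.* Take $w=0$ and $d=\delta(t)$. If $d<x\le t$, then $I(t,d)=\rho$. Since $xI(x,d)$ is nonincreasing in $x$, (2) gives
$$I(x,d)\ge\rho t/x\ge\rho+\rho(t-x)/n\ge\ell(t-x).$$

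*Case $t\ge n$.* Take $d=\delta(n)$ and $w=\ell(t-n)-I(n,d)\ge0$. Then (11) is an equality at $x=n$. If $d=n$, we are done.

Otherwise, put $v=d/n<1$ and $\Delta=-\ln(1-v^2)$. Now $\Phi(n)=I(n,d)=\rho$, so $\ell=\rho+\Phi/2$ on all of $[0,n]$. Since $\partial_xI(x,d)=\ln(1-d^2/x^2)$,
$$I(x,d)-I(n,d)\ge(n-x)\Delta\qquad(d<x<n).$$
It therefore suffices to show that $\ell$ is $\Delta$-Lipschitz. By the recursion for $\ell$, this follows if $0\le\Phi'\le2\Delta$ on $[0,n]$.

Put $v_x=\delta(x)/x$. Then $v_x\ge v$, because $x\psi(v)\le\rho$. The function $\delta$ is continuous and equals $x$ until $x\psi(1)=\rho$. Beyond that point, implicit differentiation gives $\delta'=v_x-\psi(v_x)/\psi'(v_x)$. In both ranges, $0\le\delta'\le v_x$.

From $I(x,\delta(x))\le I(n,d)$ and the monotonicity of $\psi(v)/v^2$, we get $\delta(x)^2/x\le d^2/n$. Hence

$$\Phi'(x)=\psi'\!\Big(\frac{\delta(x)}n\Big)\delta'(x)\le\frac{\psi'(v)}v\cdot\frac{\delta(x)^2}{nx}\le v\psi'(v)=2\sum_{j\ge1}\frac{v^{2j}}{2j-1}\le2\Delta.$$

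This proves (11).

Finally, let $d'$ be the least even integer greater than $d$, or $n$ if $d=n$. By convexity,
$$I(n,d')-I(n,d)\le n\big(\psi(1)-\psi(1-2/n)\big)\le2\ln(en),$$
which gives (9). If $x<d'$, then $\mu(x,d')=0$. Otherwise (11) applies, and (5) gives (10). ∎

**Theorem 5.7.** *Let $n\le T$ be even and $m\ge3$. On the instance above, every policy has, for some crowd,*
$$\mathrm{Reg}\ge R(m,n,T)/T^{O(1)},$$
*where the constant in the exponent is absolute.*

*Proof.* Draw the workers independently from one of the priors. We may assume that the $i$th worker hired uses row $i$ of the table. Let $H_t$ be the number hired in slots $1,\dots,t+1$.

For $0\le t\le T-n$, let $E_t$ be the event that $t$ is the first index with $H_t>e^{\ell(t)}/2$. Let $E_\infty$ be the event that there is no such index. These events form a partition into at most $T$ parts. So one of them, $E$, has probability at least $1/T$ under $G_0$. Let $t$ be its index, with $t=T-n$ if $E=E_\infty$.

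*The event remains likely under a perturbation.* Take $w$ and $d'$ from Lemma 5.6, and put $\eta=e^{-w/2}/(20T^2)$.

An $x$th rating seen in the first $t$ slots belongs to a worker hired by slot $t-x+1$. As long as no ceiling has been crossed, that worker's index is at most $e^{\ell(t-x)}/2$. Hence $E$ is determined by the policy's random seed and the fixed set of table entries
$$\{(i,x):\ 1\le x\le\min\{t,n\},\ \ i\le e^{\ell(t-x)}/2\}.$$

This set contains a prefix of each row. By (8) and (10), the KL divergence of these entries between $G_{d',\pm\eta}$ and $G_0$ is at most

$$\sum_xe^{\ell(t-x)}\eta^2\mu(x,d')\le\frac{3}{400T^2}.$$

By Pinsker's inequality, $E$ has probability at least $1/(2T)$ under both $G_{d',\eta}$ and $G_{d',-\eta}$.

*The event is costly.* Condition on the past at the moment of a hire, and on all other rows. The policy then acts on the new worker as a rule, and the new row is independent of the conditioning. So a hire with room for $h$ jobs contributes at most $W_h$ in expectation.

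The benchmark can hire nobody, or run the best rule on everybody. Hence $\mathbb EV^*\ge m\max\{W_n,0\}$.

- If $E=E_t$, use $G_{d',\eta}$. Every hire loses at least $\eta\zeta_{d'}$ in expectation, and on $E$ more than $e^{\ell(t)}/2$ workers are hired.
- If $E=E_\infty$, use $G_{d',-\eta}$, so that $W_n=\eta\zeta_{d'}>0$. Hires after slot $T-n+1$ contribute at most $0$. On $E$, at least $m/2=e^{\ell(t)}/2$ workers are not hired by that slot.

In both cases, the average regret is at least $\eta\zeta_{d'}e^{\ell(t)}/(4T)$. By Lemma 5.5 and (9), $\eta\zeta_{d'}\ge e^{\rho-\ell(t)}/T^{O(1)}$. Some crowd attains at least the average. ∎

### 5.3 The Regret Exponent

Fix $K\ge2$ and $b\ge1$. Let $\mathcal R(m,n,T)$ be the supremum of $\inf_\pi\sup_{\boldsymbol\theta}\mathrm{Reg}$ over instances with career length $n$. For $\kappa=1+k+\gamma$, with $k\ge0$ an integer and $0\le\gamma<1$, put

$$\nu(\kappa)=\frac1{2-2^{-k}+2^{-k-1}\gamma}.$$

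**Corollary 5.8.** *Let $n$ be even and $m\to\infty$.*

1. *If $n$ and $T$ are fixed, then $\mathcal R$ is $\Omega(m^{\nu(\lfloor T/n\rfloor)})$ and at most $m^{\nu(\lfloor T/n\rfloor)}(\ln m)^{O(1)}$. In particular, $\mathcal R=o(m)$ if and only if $T\ge2n$.*
2. *If $n/\ln m\to\infty$, $n=m^{o(1)}$ and $T/n\to\kappa<\infty$, then $\mathcal R=m^{\nu(\kappa)+o(1)}$.*

*Proof.* By Theorems 5.4 and 5.7, it suffices to solve (3). In the first case, $\Phi(s)=O(1)$ by (2).

In the second case, $\Phi(s)=(s/n+o(1))\rho$. When $s/n\to0$, this follows from (2). When $s/n$ is bounded away from zero, $\rho/s\to0$, and it follows from $\psi(v)\sim v^2$. Since $\nu$ is continuous, the claim follows. ∎

## 6 Numerical Illustration

Table 2 evaluates Corollary 5.8. The entries come from the formula, not from simulation.

**Table 2.** Exponent of $m$ in the minimax regret.

| $\kappa=T/n$ | 1 | 1.5 | 2 | 2.5 | 3 | 4 |
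|---|---|---|---|---|---|---|
| Fixed $n$ | 1 | 1 | 2/3 | 2/3 | 4/7 | 8/15 |
| $\ln m\ll n\le m^{o(1)}$ | 1 | 4/5 | 2/3 | 8/13 | 4/7 | 8/15 |

**Unfinished careers.** At integer $\kappa$, the exponent equals that of batched bandits [13], although our platform sees feedback in every slot and may hire at any time. Between integers, unfinished careers give a polynomial gain when $n\gg\ln m$. They give no gain in the exponent when $n$ is fixed.

**Trying every worker.** Algorithm 3 of [1] recruits all workers in its first slot. On our instance, with a crowd that is always rated $-1$, any such policy has regret at least $m/(10n)$, whatever the value of $\kappa$.

**Scarce tasks.** Suppose our instance offered only $\lfloor m/T\rfloor$ jobs per slot. The benchmark fills every slot when all workers are always rated $+1$, and it hires nobody when all are always rated $-1$. The first slot is decided without information, so the regret is $\Omega(m)$ for fixed $T$. Some assumption on the supply of tasks is therefore necessary.

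## 7 Conclusion

With plentiful tasks, finite ratings and common worker constraints, we determined how well a platform can schedule a large crowd about which it knows nothing. For even career lengths, the upper and lower bounds match up to factors polynomial in $T$, $b$ and $\ln m$. They therefore fix the exponent of $m$ whenever $bT=m^{o(1)}$.

The lower bound is a worst-case statement, proved on an instance whose utilities depend on $n$. Particular instances may be easier. The sharp polynomial dependence on $n$, and the corresponding theory for scarce random tasks, remain open.

## References

[1] J. Wang, P. Lin, X. Ding, J. Guo, Z. Tang, D. Li, and W. Wu. 2025. Online worker scheduling for maximizing long-term utility in crowdsourcing with unknown quality. *ACM Trans. Internet Technol.* 25, 1, Article 4.

[2] G. Gao, H. Huang, M. Xiao, et al. 2022. Budgeted unknown worker recruitment for heterogeneous crowdsensing using CMAB. *IEEE Trans. Mobile Comput.* 21, 11.

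[3] A. Vera, S. Banerjee, and I. Gurvich. 2021. Online allocation and pricing: Constant regret via Bellman inequalities. *Oper. Res.* 69, 3.

[4] D. B. Brown and J. E. Smith. 2020. Index policies and performance bounds for dynamic selection problems. *Manage. Sci.* 66, 7.

[5] X. Zhang and P. I. Frazier. 2021. Restless bandits with many arms: Beating the central limit theorem. arXiv:2107.11911.

[6] R. Johari, V. Kamble, and Y. Kanoria. 2021. Matching while learning. *Oper. Res.* 69, 2.

[7] B. Kveton et al. 2021. Meta-Thompson sampling. In *ICML*.

[8] H. Robbins. 1951. Asymptotically subminimax solutions of compound statistical decision problems. In *Second Berkeley Symposium*.

[9] J. F. Hannan and H. Robbins. 1955. Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.* 26, 1.

[10] Y. Polyanskiy and Y. Wu. 2021. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

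[11] Y. Han and J. Niles-Weed. 2024. Approximate independence of permutation mixtures. arXiv:2408.09341.

[12] V. Rozhoň. 2026. Test or run? Scheduling jobs of unknown length. arXiv:2608.30911.

[13] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. 2016. Batched bandit problems. *Ann. Statist.* 44, 2.

[14] Z. Gao, Y. Han, Z. Ren, and Z. Zhou. 2019. Batched multi-armed bandits problem. In *NeurIPS*.

[15] M. Dudík et al. 2011. Efficient optimal learning for contextual bandits. In *UAI*.

[16] Learning after commitment: Minimax rates for irreversible shortlists across related bandits. 2026. arXiv:2612.24009.

[17] K. Tian, W. Kong, and G. Valiant. 2017. Learning populations of parameters. In *NeurIPS*.

[18] X. Li and C. Yang. 2026. Recalibrating many questions with few labels: Minimax rates and identification limits. arXiv:2610.18488.

[19] A. Orlitsky, A. T. Suresh, and Y. Wu. 2016. Optimal prediction of the number of unseen species. *PNAS* 113, 47.

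[20] Y. Polyanskiy, A. T. Suresh, and Y. Wu. 2017. Sample complexity of population recovery. In *COLT*.

[21] P. Diaconis, K. Khare, and L. Saloff-Coste. 2008. Gibbs sampling, exponential families and orthogonal polynomials. *Statist. Sci.* 23, 2.

[22] K. Khare and H. Zhou. 2009. Rates of convergence of some multivariate Markov chains with polynomial eigenfunctions. *Ann. Appl. Probab.* 19, 2.

[23] T. M. Cover and J. A. Thomas. 2006. *Elements of Information Theory* (2nd ed.). Wiley.
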